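# A Midpoint Proof of Consistency for Minimizable Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate loss for a discrete prediction task is consistent when it is calibrated, a condition that involves all of its approximate minimizers. Khurana, Thilagar, Kimpara and Frongillo showed that a condition on exact minimizers, strong indirect elicitation (strong IE), implies calibration for convex differentiable surrogates with nonempty compact sets of minimizers. We give a one-paragraph proof of their theorem, resting on a midpoint identity and two elementary lemmas. The argument needs only that minimizers exist. It therefore removes convexity, differentiability and compactness, the last of which they posed as an open direction. We also give short proofs of their one-dimensional theorem and of their converse for strongly convex surrogates.

## 1 Introduction

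Discrete prediction problems such as classification and ranking come with a *target loss* that is hard to optimize. A learner instead minimizes a *surrogate loss*, and converts the result to a discrete prediction with a *link function*. For finitely many labels, this procedure is statistically consistent exactly when the surrogate and link are *calibrated* [Bartlett et al., 2006; Tewari and Bartlett, 2007; Ramaswamy and Agarwal, 2016].

Calibration constrains every nearly optimal surrogate report, so it can be laborious to check. Khurana et al. [2025] reduced it to *strong indirect elicitation*, which asks that two distributions sharing a surrogate minimizer have the same target minimizers. Their proof works in the space of surrogate reports. It establishes upper hemicontinuity of level sets and compactness of bundles of level sets, finds uniform neighborhoods with Lebesgue's number lemma, extends the link by projection, and then controls minimizing sequences. *Does the theorem depend on the geometry of the report space at all?* We show that it does not.

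**Theoretical Contributions.** Our main result is that strong IE implies calibration for every surrogate whose expected loss always has a minimizer (Theorem 2). Write $\rho(u,p)$ for the surrogate regret of a report $u$ under a distribution $p$. Let $q_u$ be a distribution under which $u$ has the least regret, and link $u$ to a target report that is optimal for $q_u$. Then

$$\rho(u,p)\;\ge\;\tfrac12\big(\rho(u,p)+\rho(u,q_u)\big)\;\ge\;J(p,q_u),$$

where $J$ is the midpoint Jensen gap of the surrogate's Bayes risk. Strong IE makes the continuous function $J(p,\cdot)$ positive on each target cell that misses $p$. These cells are compact, and calibration follows.

The complete proof consists of §2.3 and §3.3. Separately, we prove that IE suffices for convex differentiable surrogates in one dimension (Theorem 1), and that strong IE is necessary for convex surrogates with unique minimizers (Theorem 3). Each of Theorems 1–3 contains the theorem of the same number in Khurana et al. [2025].

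**Significance for Design.** Our link is explicit and amounts to minimizing a convex function over the probability simplex. Because minimizers may now be unbounded, strong IE can certify losses such as the squared hinge (§4). Calibration of the original projection link follows from the same estimate (Appendix A).

**Related Work.** The closest work is Khurana et al. [2025], which introduced strong IE and contains the only earlier proof of its sufficiency that we know of. For polyhedral surrogates, ordinary IE already suffices [Finocchiaro et al., 2024].

Several of our ingredients are known. Continuity of the Bayes risk is used by Zhang [2004] and Tewari and Bartlett [2007]. The midpoint Jensen gap is used to bound the regret of proper losses by Bao [2023] and Bao and Takatsu [2025]; in their setting a report is itself a distribution. Links that pass through an estimated distribution or statistic are studied by Agarwal and Agarwal [2015] and Nowak-Vila et al. [2019]. When regret is a Bregman divergence, our $q_u$ is a Bregman projection, as in Blondel [2019]. What we add is that the least-regret distribution carries the midpoint bound over to arbitrary surrogates, and that strong IE supplies the positivity this bound needs.

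## 2 Background and Preliminaries

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\ell:\mathcal R\to\mathbb R^n$ | Target loss | $L:\mathcal U\to\mathbb R^n$ | Surrogate loss |
| $\gamma(p)$ | Optimal target reports | $\Gamma(p)$ | Optimal surrogate reports |
| $\gamma_r$ | Target cell of $r$ | $\Gamma_u$ | Level set of $u$ |
| $H(p)$ | Surrogate Bayes risk | $\rho(u,p)$ | Surrogate regret |

### 2.1 Targets, Surrogates and Links

Let $\Delta_n$ be the simplex of distributions on the labels $[n]$, with vertices $e_1,\dots,e_n$. A **target** is a map $\ell:\mathcal R\to\mathbb R^n$ on a finite set with $|\mathcal R|\ge2$. A **surrogate** is a map $L:\mathcal U\to\mathbb R^n$ on an arbitrary nonempty set, and a **link** is a map $\psi:\mathcal U\to\mathcal R$.

We call $L$ convex or differentiable when $\mathcal U=\mathbb R^d$ and every component $L(\cdot)_y$ has that property. Khurana et al. [2025] require both properties, together with the following.

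**Assumption 1.** Every component of $L$ has a nonempty compact set of minimizers.

### 2.2 Elicitation and Calibration

For $p\in\Delta_n$, put

$$\gamma(p)=\operatorname*{arg\,min}_{r\in\mathcal R}\langle p,\ell(r)\rangle,\qquad \Gamma(p)=\operatorname*{arg\,min}_{u\in\mathcal U}\langle p,L(u)\rangle .$$

The level sets are $\gamma_r=\{p: r\in\gamma(p)\}$ and $\Gamma_u=\{p:u\in\Gamma(p)\}$. Each cell $\gamma_r$ is compact, since it is cut out of $\Delta_n$ by weak linear inequalities.

We call $L$ **minimizable** if $\Gamma(p)\neq\emptyset$ for all $p$. As usual, the target is **non-redundant**: for each $r$, some $s\in\Delta_n$ has $\gamma(s)=\{r\}$. Of our three theorems, only Theorem 3 needs this.

**Definition 1 (Calibration).** The pair $(L,\psi)$ is *calibrated* if, for every $p\in\Delta_n$,

$$\inf_{u:\,\psi(u)\notin\gamma(p)}\langle p,L(u)\rangle\;>\;\inf_{u}\langle p,L(u)\rangle,$$

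where $\inf\emptyset=+\infty$. The surrogate $L$ is *calibrated* if this holds for some link.

**Definition 2 (IE and Strong IE).** The surrogate $L$ *indirectly elicits* $\ell$ if each $\Gamma_u$ lies in some $\gamma_r$. It *strongly indirectly elicits* $\ell$ if $\gamma(p)=\gamma(q)$ whenever $p,q\in\Gamma_u$ for some $u$.

### 2.3 Bayes Risk and Regret

For minimizable $L$, define the **Bayes risk** and the **regret** by

$$H(p)=\min_u\langle p,L(u)\rangle,\qquad \rho(u,p)=\langle p,L(u)\rangle-H(p).$$

Thus $\rho(u,p)\ge0$, with equality exactly when $u\in\Gamma(p)$. Since $\mathcal R$ is finite, $(L,\psi)$ is calibrated if and only if, for every $p$ and every $r\notin\gamma(p)$, there is $c>0$ such that

$$\psi(u)=r\quad\Longrightarrow\quad\rho(u,p)\ge c. \tag{1}$$

The next two facts are standard, and we include their proofs.

**Lemma 1.** *If $L$ is minimizable, then $H$ is continuous on $\Delta_n$.*

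*Proof.* Each component has a minimum, so after adding a common constant we may assume $L\ge0$. Fix $p$, $v\in\Gamma(p)$ and $\epsilon\in(0,1)$. Every $q\in\Delta_n$ close enough to $p$ satisfies $q\ge(1-\epsilon)p$ coordinatewise, and hence

$$(1-\epsilon)H(p)\le H(q)\le\langle q,L(v)\rangle .$$

The right side tends to $H(p)$ as $q\to p$, and $\epsilon$ is arbitrary. ∎

**Lemma 2.** *If $L$ is convex and satisfies Assumption 1, then each $\langle p,L(\cdot)\rangle$ is continuous and has compact sublevel sets. In particular, $L$ is minimizable.*

*Proof.* A finite convex function on $\mathbb R^d$ is continuous [Rockafellar, 1970, Corollary 10.1.1]. Let $f$ be a component with minimizer $v$. Take a sphere about $v$ whose radius $T$ is so large that it contains no minimizer of $f$. On this sphere $f\ge f(v)+c$ for some $c>0$, so convexity gives $f(u)\ge f(v)+c\|u-v\|/T$ outside it. Hence every component, and every convex combination of components, tends to $+\infty$ as $\|u\|\to\infty$. ∎

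## 3 A Motivating Counterexample and Main Results

### 3.1 Strong IE does not imply calibration without minimizers

A condition on exact minimizers carries no information when there are none.

**Example 1 (No minimizers).** Let $L(u)_y=e^u$ for all $u\in\mathbb R$ and $y\in[n]$. Every $\Gamma_u$ is empty, so strong IE holds. Any link takes a constant value $r$ along some sequence $u_t\to-\infty$, and this sequence approaches the infimum of the expected loss under every distribution. Calibration therefore fails at each $p\notin\gamma_r$.

So minimizability cannot simply be dropped. In both sufficiency theorems below, it replaces Assumption 1.

### 3.2 IE and clipping give calibration for $d=1$

In one dimension, any link witnessing IE becomes calibrated once reports are clipped to a suitable interval. Clipping is a familiar device for convex losses [Steinwart and Christmann, 2008]. This subsection is not used in the rest of the paper.

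**Theorem 1.** *Let $L:\mathbb R\to\mathbb R^n$ be convex, differentiable and minimizable. If $L$ indirectly elicits $\ell$, then $L$ is calibrated.*

*Proof.* Let $g=L'$. Each $g_y$ is nondecreasing, and it is continuous because derivatives have no jumps. Moreover, $p\in\Gamma_u$ if and only if $\langle p,g(u)\rangle=0$.

Let $Z_y$ be the zero set of $g_y$, a nonempty closed interval. If the $Z_y$ share a point $u$, then IE gives $\Delta_n=\Gamma_u\subseteq\gamma_r$ for some $r$, and the constant link $r$ is calibrated. Otherwise

$$a:=\min_y\,\sup Z_y\;<\;b:=\max_y\,\inf Z_y,$$

and both numbers are finite. Let $\pi(u)$ be the point of $[a,b]$ nearest to $u$. Since $g\le0$ on $(-\infty,a]$ and $g\ge0$ on $[b,\infty)$, we have $L(\pi(u))\le L(u)$ coordinatewise.

We claim that $A_r=\{u\in[a,b]:\Gamma_u\subseteq\gamma_r\}$ is closed. Let $u_t\in A_r$ tend to $u$ with $u_t\ne u$, and let $p\in\Gamma_u$. Passing to a subsequence and reflecting the line if necessary, assume $u_t<u$. Then $u>a$, so $g_y(u)>0$ for some $y$. For large $t$, set

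$$\epsilon_t=-\frac{\langle p,g(u_t)\rangle}{g_y(u_t)},\qquad p_t=\frac{p+\epsilon_te_y}{1+\epsilon_t}.$$

Monotonicity and continuity of $g$ give $\epsilon_t\ge0$ and $\epsilon_t\to0$. By construction $\langle p_t,g(u_t)\rangle=0$, so $p_t\in\Gamma_{u_t}\subseteq\gamma_r$. Hence $p=\lim p_t\in\gamma_r$, proving the claim.

By IE the sets $A_r$ cover $[a,b]$, so we may choose $\psi(u)$ with $\pi(u)\in A_{\psi(u)}$. If $r\notin\gamma(p)$, the compact set $A_r$ misses $\Gamma(p)$, so $\rho(\cdot,p)\ge c$ on $A_r$ for some $c>0$. Then $\psi(u)=r$ implies $\rho(u,p)\ge\rho(\pi(u),p)\ge c$, which is (1). ∎

### 3.3 Strong IE and minimizability imply calibration

For $d>1$, IE is not enough [Khurana et al., 2025, Example 2]. Under strong IE, the following link works on any report space. It exists by Lemma 1 and compactness of $\Delta_n$.

**Definition 3 (Least-Regret Link).** Let $L$ be minimizable. A *least-regret link* chooses, for each $u\in\mathcal U$,

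$$q_u\in\operatorname*{arg\,min}_{q\in\Delta_n}\rho(u,q)\qquad\text{and}\qquad\psi(u)\in\gamma(q_u).$$

**Theorem 2 (Main theorem).** *If a minimizable surrogate $L$ strongly indirectly elicits $\ell$, then $(L,\psi)$ is calibrated for every least-regret link $\psi$. In particular, strong IE implies calibration for convex differentiable surrogates satisfying Assumption 1.*

*Proof.* Put $J(p,q)=H\big(\frac{p+q}2\big)-\frac12\big(H(p)+H(q)\big)$, which is continuous by Lemma 1. Expected loss is linear in the distribution, so for every report $u$,

$$\tfrac12\big(\rho(u,p)+\rho(u,q)\big)=J(p,q)+\rho\big(u,\tfrac{p+q}2\big). \tag{2}$$

Fix $p$ and $r\notin\gamma(p)$. For $q\in\gamma_r$ we have $\gamma(q)\ne\gamma(p)$, so by strong IE no report is optimal for both $p$ and $q$. The left side of (2) is therefore positive for every $u$, and taking $u\in\Gamma\big(\frac{p+q}2\big)$ gives $J(p,q)>0$. As $\gamma_r$ is compact, there is $c>0$ with

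$$J(p,q)\ge c\qquad\text{for all }q\in\gamma_r. \tag{3}$$

If $\psi(u)=r$, then $q_u\in\gamma_r$. The choice of $q_u$, followed by (2) and (3), gives

$$\rho(u,p)\;\ge\;\tfrac12\big(\rho(u,p)+\rho(u,q_u)\big)\;\ge\;J(p,q_u)\;\ge\;c .$$

This is (1). The last assertion follows from Lemma 2. ∎

### 3.4 Strong IE is necessary when minimizers are unique

For the converse we keep the idea of Khurana et al. [2025], which is to perturb a distribution into a single target cell. One regret inequality replaces their lemmas on the continuity of $\Gamma$ and on nested sets of target reports.

**Theorem 3.** *Let $L$ be convex, with $\Gamma(p)$ a singleton for every $p$. This holds, for instance, if the components of $L$ are strongly convex. Then $L$ is calibrated if and only if it strongly indirectly elicits $\ell$.*

*Proof.* Sufficiency is Theorem 2. Conversely, let $(L,\psi)$ be calibrated, let $p,q\in\Gamma_u$, and let $r\in\gamma(q)$. By symmetry it suffices to show that $r\in\gamma(p)$.

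Choose $s$ with $\gamma(s)=\{r\}$. For $t\in(0,1)$, put $q_t=(1-t)q+ts$ and write $\Gamma(q_t)=\{u_t\}$. Then $\gamma(q_t)=\{r\}$, so calibration at $q_t$ forces $\psi(u_t)=r$. Subtracting $(1-t)H(q)+tH(s)$ from both sides of $\langle q_t,L(u_t)\rangle\le\langle q_t,L(u)\rangle$ gives

$$(1-t)\rho(u_t,q)+t\rho(u_t,s)\le t\rho(u,s).$$

Hence $\rho(u_t,q)\to0$ as $t\downarrow0$. Assumption 1 holds because each $\Gamma(e_y)$ is a singleton. By Lemma 2, $u_t$ stays bounded as $t\downarrow0$, and all its limit points lie in $\Gamma(q)=\{u\}$. Thus $u_t\to u$ and $\rho(u_t,p)\to\rho(u,p)=0$. Since $\psi(u_t)=r$, condition (1) forces $r\in\gamma(p)$. ∎

## 4 Applications

### 4.1 Verification with unbounded minimizers

The next surrogate is known to be consistent for classification [Zhang, 2004], but it violates Assumption 1. Theorem 2 lets us treat it through its minimizers alone.

**Example 2 (One-versus-all squared hinge).** For $u\in\mathbb R^n$, let

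$$L(u)_y=(1-u_y)_+^2+\sum_{j\ne y}(1+u_j)_+^2 .$$

The expected loss is $\sum_j\big[p_j(1-u_j)_+^2+(1-p_j)(1+u_j)_+^2\big]$. It is minimized exactly when each $u_j$, clipped to $[-1,1]$, equals $2p_j-1$. So $L$ is minimizable, although each $\Gamma(e_y)$ is unbounded. Every $\Gamma_u$ has at most one element, so strong IE holds and $L$ is calibrated for every target.

Here $H(p)=4(1-\|p\|_2^2)$ and $J(p,q)=\|p-q\|_2^2$. For a least-regret link, (1) therefore holds with $c=\operatorname{dist}(p,\gamma_r)^2$.

### 4.2 Design of the link

Since $H$ is concave, finding $q_u$ is a convex minimization over $\Delta_n$. To break ties, order $\mathcal R$ and let $\psi(u)$ be the first $r$ minimizing $\rho_r(u):=\min_{q\in\gamma_r}\rho(u,q)$. This is a least-regret link because the cells cover $\Delta_n$. For every $q$,

$$|\rho(u,q)-\rho(u',q)|\le\|L(u)-L(u')\|_\infty . \tag{4}$$

Each $\rho_r(u)$ is thus a Lipschitz function of the vector $L(u)$, and the link is measurable whenever $L$ is.

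## 5 Discussion and Future Directions

Once minimizers exist, the sufficiency of strong IE rests on compactness of the target cells and requires no structure on the surrogate reports. Under the original hypotheses, convexity and Assumption 1 serve only to produce minimizers, and differentiability is not used.

**Relaxing minimizability.** Suppose $L$ is only bounded below, and define $H$ by an infimum. Lemma 1 still holds, using an approximate minimizer $v$. The proof of Theorem 2 then gives calibration provided that $J(p,q)>0$ whenever $\gamma(p)\ne\gamma(q)$. By (2), this condition is equivalent to strong IE for minimizable surrogates. It would be useful to have ways of checking it in general without computing $H$.

**Rates.** The constant in (3) depends only on $p$, the target cell and the Bayes risk. We have not studied how far it can be from the best constant achievable by any link.

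## A Calibration of the Projection Link

Appendix F of Khurana et al. [2025] proves calibration for a particular link, defined by Euclidean projection. Theorem 2 does not need that link, but its calibration also follows from (2) and (3).

**Proposition 1.** *Let $L$ be convex, satisfy Assumption 1, and strongly indirectly elicit $\ell$. Then $M=\bigcup_p\Gamma(p)$ is nonempty and closed. For each $u$, choose a nearest point $v\in M$, a distribution $q\in\Gamma_v$, and $\psi(u)\in\gamma(q)$. Then $(L,\psi)$ is calibrated.*

*Proof.* By Lemma 2, $M$ is nonempty. It is the zero set of $u\mapsto\min_q\rho(u,q)$, which is continuous by (4), so it is closed.

If (1) fails for some $p$ and $r\notin\gamma(p)$, there are reports $u_t$ with $\psi(u_t)=r$ and $\rho(u_t,p)\to0$. By Lemma 2 we may assume $u_t\to u\in\Gamma(p)\subseteq M$. Let $v_t\in M$ and $q_t\in\Gamma_{v_t}\cap\gamma_r$ be the choices defining $\psi(u_t)$. Since $\|v_t-u_t\|\le\|u-u_t\|$, we have $v_t\to u$. Now (3), (2) and $\rho(v_t,q_t)=0$ give

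$$0<c\le J(p,q_t)\le\tfrac12\rho(v_t,p)\longrightarrow0,$$

a contradiction. ∎
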